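# Trapping Sets and Memory Loss for All Bounded-Degree Parity-Check Matrices of Typical Repeat Multiple Accumulate Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeat multiple accumulate codes can be asymptotically good, yet the trapping distance of their usual factor graph is not linear in the block length $N$. We determine how much is gained by changing the graph, and what the trapping sets do to stored data. We fix the repetition factor and the number of accumulators, both at least two, and allow arbitrary parity checks on the transmitted bits and the encoder's internal bits. For almost every first interleaver, a trapping distance above $D$ costs $\Theta(ND)$ edges, for $D$ below the minimum distance and $N/2$. For the same codes, in every such graph of bounded degree and at every fixed positive noise level, noisy bit flipping (Glauber dynamics) retains only $O(N/t)$ bits of information after $t$ updates per node. In the usual factor graph, for all interleavers, it forgets its initial state after $O(\log N)$ updates per node. Thus there are asymptotically good low-density parity-check codes that no bounded-degree parity-check matrix turns into a self-correcting memory of positive rate under this dynamics.

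## I. Introduction

An $(a,b)$ trapping set of a Tanner graph is a set of $a$ variable nodes that leaves exactly $b$ checks unsatisfied [1]. For fixed $\Delta\in(0,1]$, the *$\Delta$-trapping distance* is the least $a\ge1$ for which such a set exists with $b\le\Delta a$. Many low-density parity-check (LDPC) ensembles have linear trapping distance for small $\Delta$ [2], [3]. This property also matters for storage in unreliable hardware [4]. Memories based on expander graphs tolerate a constant fraction of faults per round [5]. LDPC codes with linear trapping distance keep their data for an exponentially long time under noisy bit flipping at low noise [6].

Repeat multiple accumulate (RMA) codes attain linear minimum distance with a very simple encoder [7], [8]. Koller, Graell i Amat, Kliewer, and Costello [9] computed their trapping set enumerator. From its numerical evaluation they concluded that the trapping distance is at best sublinear, and they left the effect of the trapping sets to later work. (A different, decoder-specific trapping distance is studied in [10].)

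That conclusion concerns one graph, and a defect of a graph need not be a defect of the code. The repetition code has $(a,2)$ trapping sets of all sizes when its checks form a cycle, but linear trapping distance when they form an expander. Adding redundant checks is a standard remedy, and the number of rows it requires is bounded in [11], [12].

Rapid loss of memory at every noise level has likewise been proved for particular sets of checks. Examples are the two-dimensional toric code [13] and, recently, Haah's cubic code [14]. Both have vanishing rate and relative distance. Temme [15] bounds the relaxation time in terms of a generalized energy barrier, with an extra factor of the block length that he removes in special cases. We know of no earlier result that proves a bounded relaxation time at every noise level for an asymptotically good LDPC code, or memory loss for all its bounded-degree parity-check matrices.

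In this paper we show that for typical RMA codes the defect belongs to the code. We consider all Tanner graphs whose variables are the transmitted bits and any subset of the encoder's internal bits. Section II shows that in the usual graph, for all interleavers, trapping sets with bounded $b$ connect all codewords. Section III shows that, for almost every first interleaver, this persists in every graph of bounded degree, and that linear trapping distance requires $\Omega(N^2)$ edges. Sections IV and V contain the main result. For these codes and bounded-degree graphs, noisy bit flipping at any fixed noise level erases all but an arbitrarily small fraction of the data in a time independent of $N$.

## II. Trapping Sets in the Factor Graph of the Encoder

Fix $q\ge2$ and $m\ge2$, and let $N=qK\ge3$. All constants may depend on $q$ and $m$. The encoder repeats each of $K$ information bits $q$ times. It then applies, for $l=1,\dots,m$, an interleaver $\pi_l$ followed by an accumulator $1/(1+D)$. The accumulators start in the zero state and are not terminated.

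Let $U$ be the set of information nodes, which we call layer $0$. Let $J=\{1,\dots,m\}\times\{1,\dots,N\}$, where $(l,k)$ is the $k$th output of accumulator $l$ and lies in layer $l$. Put $V=U\cup J$. Only layer $m$ is transmitted.

Draw a directed edge into $(l,k)$ from the node of layer $l-1$ that supplies its input, and another from $(l,k-1)$ if $k>1$. For $j\in J$, the *natural check* $H_j\in\mathbb F_2^V$ takes the value
$$s_j(z)=z_j+\sum_{i\to j}z_i\tag{1}$$
on a word $z\in\mathbb F_2^V$. These checks form the *natural graph*, which is the graph used in [9]. Solving (1) along the edges shows that $z\mapsto(z_U,s(z))$ is a bijection. Let $\hat{\mathcal C}=\{z:s(z)=0\}$. A word of $\hat{\mathcal C}$ is determined by its layer $m$.

A *Tanner graph of the code* consists of a set $W\subseteq V$ containing layer $m$ and a list of nonzero checks from $\hat{\mathcal C}^\perp$ supported in $W$. The checks need not be independent or span the dual. The codewords are the restrictions of $\hat{\mathcal C}$ to $W$, and they form a code $\mathcal C_W$. Every parity-check matrix of the transmitted code is an example.

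The graph has *degree $d$* if all variable and check degrees are at most $d$. We write $b(z)$ for the number of checks that $z$ violates, so the support of $z$ is a $(|z|,b(z))$ trapping set. Unit vectors are denoted by $e_v$.

Our basic tool is an order in which to flip bits. Fix $\rho\subseteq J$, and call a directed path *open* if no node after its first belongs to $\rho$. For $i\in V$, list the open paths starting at $i$ in depth-first order, beginning with the trivial path. At an accumulator node, explore the edge to the next layer before the edge within the layer. Let $v_{i,1},\dots,v_{i,\ell_i}$ be the last nodes of the listed paths, and put
$$\gamma_{i,t}=e_{v_{i,1}}+\dots+e_{v_{i,t}}\quad(0\le t\le\ell_i),\qquad\gamma_i=\gamma_{i,\ell_i}.$$

**Lemma 1.** *For all interleavers, all $\rho\subseteq J$, and all $i\in V$:*

*(a) The word $\gamma_i$ equals $1$ at $i$, vanishes on $(U\cup\rho)\setminus\{i\}$, and satisfies the natural checks in $J\setminus(\rho\cup\{i\})$.*

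*(b) Each $\gamma_{i,t}$ violates at most $B=q+m-1$ natural checks outside $\rho$.*

*(c) If $\rho=\emptyset$ and $i\in J$, then $s(\gamma_i)=e_i$, and $|s(\gamma_{i,t})+e_i|\le m$ for all $t$.*

*Proof.* The case $t=0$ is trivial, so let $t\ge1$. Call the first $t$ paths *visited*. Call an unvisited open path *pending* if it extends a visited path by one edge.

Let $j\in J\setminus\rho$. The visited paths that end at a parent of $j$ correspond bijectively to the nontrivial visited or pending paths that end at $j$. Hence (1) gives
$$s_j(\gamma_{i,t})=\mathbf 1[j=i]+\#\{\text{pending paths ending at }j\}\pmod2.$$

Suppose $i\in J$. A pending path either extends the $t$th path or branches off at a node where that path moves to the next layer. So at most one pending path ends in each layer, and there are at most $m$ in all. If $i\in U$, the unexplored edges out of $i$ raise this bound to $q+m-1$. No path is pending when $t=\ell_i$. Since $m+1\le B$, this proves all claims about checks.

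Finally, no nontrivial open path from $i$ ends in $U\cup\rho\cup\{i\}$. This gives the values in (a). ∎

**Theorem 1.** *In the natural graph, for all interleavers, any two codewords are joined by a sequence of single bit flips along which $b\le\lceil q/2\rceil+m-1$.*

*Proof.* Take $\rho=\emptyset$. By linearity it suffices to go from $0$ to the codeword with a single nonzero information bit $i$. Let $j_1,\dots,j_q$ be the children of $i$.

For $r=1,\dots,\lfloor q/2\rfloor$, add $\gamma_{j_r}$ by making its flips in reverse order. The partial increments are $\gamma_{j_r}+\gamma_{j_r,t}$, so Lemma 1(c) gives $b\le r-1+m$ during this step. Next flip $i$. The violated checks are now the $\lceil q/2\rceil$ checks $j_r$ with $r>\lfloor q/2\rfloor$.

For each of these in turn, add $\gamma_{j_r}$ in forward order. By Lemma 1(c), the violation at $j_r$ is replaced by at most $m$ violations and finally disappears. The resulting word has zero syndrome and information part $e_i$. ∎

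**Corollary 1.** *There are LDPC matrices defining asymptotically good codes in which all codewords are connected through trapping sets with $b\le2$. The value $2$ cannot be lowered.*

*Proof.* For $q=m=2$, some interleavers give linear minimum distance [7]. Apply Theorem 1 to $\hat{\mathcal C}$.

If $b\le1$ sufficed, every variable that is nonzero in some codeword would have degree at most two. After deleting the other variables, the code would be the cycle code of a multigraph. Cycle codes of rate bounded away from zero have at most logarithmic minimum distance. ∎

## III. Trapping Sets in Arbitrary Tanner Graphs

We first show that a light dual codeword is essentially a short sum of natural checks. This is a form of the check soundness property used in [16]. There is one exception. Let $*$ denote the node $(1,N)$. For even $q$, the $N$ checks of layer $1$ sum to $e_*$.

**Lemma 2.** *There is an integer $\kappa=\kappa(q,m)$ with the following property. Fix any $\pi_2,\dots,\pi_m$ and choose $\pi_1$ uniformly. With probability $1-O(N^{-2})$, every nonzero $h\in\hat{\mathcal C}^\perp$ can be written as*
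$$h=\sum_{j\in T(h)}H_j+\theta(h)e_*,\qquad|T(h)|\le\kappa|h|,\tag{2}$$
*where $\theta(h)\in\{0,1\}$, and $\theta(h)=0$ if $q$ is odd.*

*Proof.* Identify $T\subseteq J$ with its indicator vector, and let $T^l$ be its part in layer $l$. The equation $h=\sum_{j\in T}H_j$ reads
$$h_v=T_v+\sum_{v\to j}T_j\quad(v\in J),\qquad h_v=\sum_{v\to j}T_j\quad(v\in U).\tag{3}$$
Fix any $h\in\mathbb F_2^V$ of weight $w\ge1$. The equations for $v\in J$ are triangular. They have a unique solution $T$, which does not depend on $\pi_1$. Thus $h\in\hat{\mathcal C}^\perp$ exactly when a uniformly random set of $|T^1|$ repeated bits has a prescribed parity in each of the $K$ groups of $q$ copies.

Put $t=\min(|T^1|,N-|T^1|)$, and let $\mathbb H$ be the binary entropy function in nats. If sets of this size with the prescribed parities exist, choose one of them uniformly. Any $q-1$ indicator bits in a group determine the remaining one. So the entropy of a group is at most $1-1/q$ times the sum of the entropies of its bits. By subadditivity and concavity, there are at most $e^{(N-K)\mathbb H(t/N)}$ such sets. Since $\binom Nt\ge e^{N\mathbb H(t/N)}/(N+1)$,
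$$\Pr(h\in\hat{\mathcal C}^\perp)\le(N+1)e^{-K\mathbb H(t/N)}.\tag{4}$$

Choose a constant $A\ge4q$ with $e(m+1)A\le2^{A/q-4}$. If $t\ge Aw$, then $y=N/(Aw)\ge2$, and (4) is at most $(N+1)y^{-Aw/q}$. The number of vectors of weight $w$ is at most
$$\left(\frac{e(m+1)N}{w}\right)^w=\big(e(m+1)Ay\big)^w\le y^{(A/q-3)w}.$$
Hence the probability that some nonzero dual codeword has $t\ge Aw$ is at most
$$(N+1)\sum_{1\le w\le N/(2A)}\left(\frac{Aw}N\right)^{3w}\le(N+1)\frac{A^3}{N^3}\sum_{w\ge1}w^38^{1-w}=O(N^{-2}).$$

Now let $h$ be a dual codeword with $t<Aw$. There are three cases.

- If $|T^1|=t$, put $\theta=0$.
- If $|T^1|>t$ and $q$ is even, replace $T^1$ by its complement and put $\theta=1$.
- If $|T^1|>t$ and $q$ is odd, put $\theta=0$. At least $K-t$ groups lie entirely in $T^1$, so $w\ge K-Aw$ and $N\le q(A+1)w$.

In every case we now have $|T^1|\le q(A+1)w$. Applying (3) to $h+\theta e_*$, which has weight at most $2w$, gives $|T^{l+1}|\le2|T^l|+2w$. Summing over the layers proves (2). ∎

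We call a code *typical* if the conclusion of Lemma 2 holds, and we fix one expression (2) for each $h$.

**Theorem 2.** *Consider a typical code with minimum distance $d_{\min}$.*

*(a) Every Tanner graph with $E$ edges has, for each $1\le a\le N/2$, an $(a,b)$ trapping set with $b\le4\kappa E/N$.*

*(b) Fix $\Delta\in(0,1]$. For integers $1\le D\le N/2$ with $D<d_{\min}$, the least number of edges in a Tanner graph with $\Delta$-trapping distance greater than $D$ is $\Theta(ND)$.*

*Proof.* For $1\le k\le N-a$, consider the burst on $(m,k),\dots,(m,k+a-1)$. It avoids $*$ and violates only the natural checks $(m,k)$ and $(m,k+a)$. So it violates a check $h$ only if $T(h)$ contains one of these two. Each $h$ is therefore violated by at most $2\kappa|h|$ bursts. Averaging over the $N-a\ge N/2$ bursts proves (a). Taking $a=D$ gives the lower bound $E>\Delta ND/(4\kappa)$ in (b).

For the upper bound, let $r=\lfloor\Delta D\rfloor+1$ and number the natural checks cyclically. Add to the natural graph all checks $H_j+H_{j+i}$ with $1\le i\le r$. This graph has at most $(3+6r)mN$ edges.

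A nonzero word of weight at most $D$ has $s\ne0$. If $s$ is the all-one vector, then $b\ge mN\ge r$. Otherwise $s_j\ne s_{j+1}$ for some $j$. The word then violates $H_j+H_{j+1}$ and, for each $2\le i\le r$, one of $H_j+H_{j+i}$ and $H_{j+1}+H_{j+i}$. In both cases $b\ge r>\Delta D$. ∎

Linear trapping distance thus requires as many edges as a dense matrix, up to a constant factor. For graphs of bounded degree we need a local version of Lemma 2.

**Lemma 3.** *There is an integer $\Lambda=\Lambda(q,m,d)$ such that the following holds for a typical code with $N>\kappa d$ and any Tanner graph of degree $d$. Each natural check lies in $T(h)$ for at most $\Lambda$ checks $h$ of the graph, and at most $\Lambda$ checks have $\theta(h)=1$.*

*Proof.* Split $T(h)$ into connected components, where two checks are adjacent if they share a variable. The component sums have disjoint supports. They are nonzero because the $H_j$ are independent. If $\theta(h)=1$, no component sums to $e_*$, since that would take all $N>\kappa d$ checks of layer $1$. So every component touches the support of $h$.

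Consequently, all of $T(h)$ lies within distance $2\kappa d$ of that support in the natural graph. If $\theta(h)=1$, the same holds for $*$, which either lies in the support or touches $T(h)$. Balls of this radius have bounded size, and each variable lies in at most $d$ checks $h$. ∎

The next consequence applies to nonlinear correcting circuits with arbitrary wiring. It contrasts with the constant fraction of faults tolerated in [5].

**Corollary 2.** *Consider a typical code with $N$ sufficiently large in terms of $d$. There is a constant $C=C(q,m,d)$ such that:*

*(a) In every Tanner graph of degree $d$, any two codewords are joined by single bit flips along which $b\le C$.*

*(b) Let $F:\mathbb F_2^W\to\mathbb F_2^W$ fix every word of $\mathcal C_W$. Suppose each output reads at most $d$ inputs and each input is read by at most $d$ outputs. In a memory refreshed by $F$, an adversary who flips at most $C$ bits after each refresh can turn any codeword into any other.*

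*Proof.* Lemma 3 gives $b(z_W)\le\Lambda(|s(z)|+1)$ for all $z\in\mathbb F_2^V$. Restricting the sequences of Theorem 1 to $W$ proves (a).

For (b), let $A_v$ consist of $v$ and the inputs read by output $v$. For each $v$, list a basis of the dual codewords supported in $A_v$. Together these lists form a Tanner graph of degree $(d+1)^2$. If $z$ satisfies the checks listed for $v$, then it agrees with a codeword on $A_v$, and so $F(z)_v=z_v$. Thus $|F(z)+z|\le b(z)$. The adversary follows the sequence from (a), each time undoing the refresh and making the next flip. ∎

## IV. Entropy Inequality for the Trapping Set Distribution

Corollary 2 uses an adversary to steer along a long sequence of flips. Random noise needs a different argument. For a Tanner graph with trapping set enumerator $A_{a,b}$ and a noise level $\lambda\in(0,1]$, define
$$\mu(z)=\frac{\lambda^{b(z)}}{\sum_{a,b}A_{a,b}\lambda^b},\qquad z\in\mathbb F_2^W.\tag{5}$$
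This is the Gibbs distribution at inverse temperature $\ln(1/\lambda)$. For a real function $f$, put
$$\nabla_vf(z)=f(z+e_v)-f(z),\qquad\mathcal D_\mu(f)=\sum_v\mathbb E_\mu(\nabla_vf)^2.$$
For $g\ge0$ and a function $Y$ of $z$, put
$$\operatorname{Ent}_\mu(g\mid Y)=\mathbb E_\mu\left[g\ln\frac g{\mathbb E_\mu[g\mid Y]}\right].$$
We omit $Y$ when it is constant. By Jensen's inequality, refining $Y$ cannot increase this quantity.

The idea is that in equilibrium a noisy accumulator behaves as though it were reset at random positions. The effect of changing one bit then stops at nearby resets. The resets are the one-dimensional case of the random-cluster coupling [17], and we combine them with the method of comparison by paths [18].

**Lemma 4.** *Let the interleavers be arbitrary, and let $\mu(z)\propto\lambda^{b_0(s(z))}$ on $\mathbb F_2^V$. Suppose $b_0$ is a sum of $\{0,1\}$-valued terms, each involving at most $R$ syndrome bits, with each bit in at most $R$ terms. Say that two elements of $J$ interact if they occur in a common term. Let $S\subseteq J$ contain no interacting pair and meet every run of $L$ consecutive nodes in each of the layers $1,\dots,m$. Then, for all $f$,*
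$$\operatorname{Ent}_\mu(f^2\mid s_{J\setminus S})\le c\lambda^{-c}\,\mathcal D_\mu(f),\qquad c=c(q,m,R,L).$$

*Proof.* Write $\sigma=s_{J\setminus S}$ and $\delta=\lambda^R/4$. Under $\mu$, the information bits are uniform and independent of $s$. Given $\sigma$, the bits $s_j$ with $j\in S$ are independent. Their conditional probabilities $p_j(x\mid\sigma)$, $x\in\{0,1\}$, are at least $\lambda^R/(1+\lambda^R)\ge2\delta$. They depend only on the bits that interact with $j$.

*Step 1: resets.* Sample $\sigma$. Given $\sigma$, sample independently the information bits and, for each $j\in S$, one of four instructions:

- "set $z_j=x$", with probability $\delta$ for each $x\in\{0,1\}$;
- "choose $z_j$ so that $s_j=x$", with probability $p_j(x\mid\sigma)-\delta$ for each $x\in\{0,1\}$.

Build $z$ along the directed edges, using $s_j=\sigma_j$ at nodes of $J\setminus S$. Let $\rho$ be the set of nodes with an instruction of the first kind. The pair $(\rho,z)$ determines all the choices, and its probability is
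$$\begin{aligned}P(\rho,z)&=2^{-K}\Pr(\sigma)\,\delta^{|\rho|}\prod_{j\in S\setminus\rho}\big(p_j(s_j\mid\sigma)-\delta\big)\\&=\mu(z)\prod_{j\in\rho}r_j(z)\prod_{j\in S\setminus\rho}\big(1-r_j(z)\big),\end{aligned}\tag{6}$$
where $r_j(z)=\delta/p_j(s_j\mid\sigma)\in[\delta,1/2]$. The second line shows that $z$ has law $\mu$. It also shows that, given $z$, the nodes of $S$ belong to $\rho$ independently, each with probability at least $\delta$.

By the first line, $P(\rho,z)$ depends on $z$ only through the syndrome bits outside $\rho$. Changing one syndrome bit multiplies $\mu(z)$ by at least $\lambda^R$. It affects at most $R^2+1$ other factors in the second line, and each of these lies in $[\delta,1]$. With $\eta=\lambda^R\delta^{R^2+1}$, Lemma 1(b) therefore gives
$$P(\rho,z)\le\eta^{-B}P(\rho,z+\gamma_{i,t})\quad\text{for all }i,t.\tag{7}$$
Here and below, the words $\gamma_{i,t}$ are formed with the set $\rho$.

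*Step 2: tensorization.* Given $\sigma$, the choices indexed by $U\cup S$ are independent, and each outcome has probability at least $\delta$. For a function $f$ of one such choice and an independent copy $f'$,
$$\operatorname{Ent}(f^2)\le\frac{\operatorname{Var}(f^2)}{\mathbb Ef^2}=\frac{\mathbb E[(f-f')^2(f+f')^2]}{2\,\mathbb Ef^2}\le\frac2\delta\,\mathbb E(f-f')^2.$$
We used $\ln x\le x-1$ and $\max f^2\le\mathbb Ef^2/\delta$; the case $f\equiv0$ is trivial. For independent variables, $\operatorname{Ent}$ is at most the sum of the expected one-variable entropies [19, Ch. 4].

Resample choice $i$, and let $z'$ be the new word. Then $z+z'$ vanishes on $(U\cup\rho)\setminus\{i\}$ and satisfies the checks in $J\setminus(\rho\cup\{i\})$. These conditions and the value at $i$ determine a word recursively. By Lemma 1(a), $z+z'$ is therefore $0$ or $\gamma_i$. Averaging over $\sigma$ gives
$$\operatorname{Ent}_\mu(f^2\mid\sigma)\le\frac2\delta\sum_{i\in V}\mathbb E_P\big(f(z+\gamma_i)-f(z)\big)^2.\tag{8}$$

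*Step 3: single flips.* The Cauchy–Schwarz inequality gives
$$\big(f(z+\gamma_i)-f(z)\big)^2\le\ell_i\sum_{t=1}^{\ell_i}\big(\nabla_{v_{i,t}}f(z+\gamma_{i,t-1})\big)^2.$$
For fixed $\rho$, $i$, and $t$, substitute $z+\gamma_{i,t-1}$ for $z$ and apply (7). Then (8) becomes
$$\operatorname{Ent}_\mu(f^2\mid\sigma)\le\frac2{\delta\eta^B}\sum_{v\in V}\mathbb E_P\big[M_v(\rho)\,(\nabla_vf(z))^2\big],\tag{9}$$
where $M_v(\rho)=\sum_i\ell_i\,\#\{t:v_{i,t}=v\}$. This is the number of ordered pairs of open paths that have a common first node and whose first member ends at $v$.

*Step 4: counting paths.* A directed path changes layer at most $m$ times. Given its first or its last node and its length, it is determined by the positions of these changes and by at most one choice among $q$ edges. So at most $q(k+1)^m$ paths with $k$ edges start at a given node, and at most that many end there.

Among the $k$ nodes after the first, at least $k/m$ are consecutive in one layer. These include at least $\lfloor k/(mL)\rfloor$ nodes of $S$. Given $z$, the path is thus open with probability at most $(1-\delta)^{\lfloor k/(mL)\rfloor}$. The probability that two paths are both open is at most the geometric mean of their separate probabilities. Therefore
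$$\mathbb E_P[M_v\mid z]\le\Big(q\sum_{k\ge0}(k+1)^m(1-\delta)^{\frac12\lfloor k/(mL)\rfloor}\Big)^2=O\big((L/\delta)^{2m+2}\big).$$
Substituting this in (9) completes the proof. ∎

We write $[z]$ for the coset $z+\mathcal C_W$.

**Theorem 3.** *Let $\lambda\in(0,1]$, let $\mu$ be given by (5), and let $f$ be arbitrary.*

*(a) In the natural graph, for all interleavers, $\operatorname{Ent}_\mu(f^2)\le c\lambda^{-c}\mathcal D_\mu(f)$, where $c=c(q,m)$.*

*(b) For a typical code with $N>\kappa(d+q+3)$ and every Tanner graph of degree $d$, $\operatorname{Ent}_\mu(f^2\mid[z])\le c\lambda^{-c}\mathcal D_\mu(f)$, where $c=c(q,m,d)$.*

*Proof.* Part (a) is Lemma 4 with $R=L=1$ and $S=J$.

For (b), first suppose that $W=V$, assuming only $N>\kappa d$. Let $b_0$ count the violated checks with $\theta(h)=0$. By (2) and Lemma 3, $b_0$ has the form required in Lemma 4 with $R=\max(\kappa d,\Lambda)$, and $0\le b-b_0\le\Lambda$. The interaction graph on $J$ has maximum degree at most $R^2$.

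Cut each accumulator layer into consecutive blocks of $2R^2$ nodes, ignoring a final incomplete block. Haxell's theorem [20] states that in a graph of maximum degree at most $k$, disjoint vertex classes of size at least $2k$ admit an independent set with one vertex in each class. Applied to the blocks, it gives a set $S$ as in Lemma 4 with $L=4R^2$.

The coset $[z]$ determines $s$. So Lemma 4 proves the claimed inequality for $\mu_0\propto\lambda^{b_0}$. Both $\mu$ and $\mu_0$ are constant on cosets. For either measure, $\operatorname{Ent}(f^2\mid[z])$ is thus an average of the same nonnegative numbers, namely the entropies of $f^2$ under the uniform laws on the cosets. Since $\lambda^\Lambda\le\mu/\mu_0\le\lambda^{-\Lambda}$, the inequality passes to $\mu$ at the cost of a factor $\lambda^{-2\Lambda}$.

Now let $W$ be arbitrary. Restore each node $v\in V\setminus W$, together with the natural check of one of its children in the next layer. This gives a Tanner graph on $V$ of degree $d+q+3$. Let $y$ be the vector of values of the added checks. Solving for the restored nodes from layer $m-1$ back to layer $0$ shows that $z\mapsto(z_W,y)$ is a linear bijection.

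Under the distribution (5) of the enlarged graph, $z_W$ therefore has law $\mu$ and is independent of $y$. Cosets of $\hat{\mathcal C}$ correspond to pairs $([z_W],y)$. For a function of $z_W$ alone, both $\operatorname{Ent}(f^2\mid[z])$ and $\mathcal D(f)$ are the same in the two graphs. The case $W=V$ now gives the result. ∎

## V. Memory Loss Under Noisy Bit Flipping

In *noisy bit flipping*, or Glauber dynamics, each variable $v$ is updated at the times of its own Poisson process of rate one. An update flips $v$ with probability
$$\frac{\lambda^{b(z+e_v)}}{\lambda^{b(z)}+\lambda^{b(z+e_v)}}.\tag{10}$$
As $\lambda\to0$, this becomes ordinary bit flipping with random tie-breaking. The process is reversible with respect to $\mu$. Time $t$ corresponds to an average of $t$ updates per node.

We store a uniformly random codeword $X$ and start from $Z_0=X+\varepsilon$. The initial error $\varepsilon$ is independent of $X$ and otherwise arbitrary; it may be zero. Let $I_t=I(X;Z_t)$ be the mutual information in nats. It limits what any final decoder can recover, whatever its complexity. Let $\nu_t$ be the law of $Z_t$ given $X=0$, and write $\operatorname{KL}$ for relative entropy.

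**Theorem 4.** *Let $\lambda\in(0,1]$. The following bounds hold for all $t>0$ with $\tau=c\lambda^{-c}$, where $c$ depends only on $q$, $m$, and, in part (b), $d$.*

*(a) In the natural graph, for all interleavers and every initial error,*
$$I_t\le\operatorname{KL}(\nu_t\,\|\,\mu)\le\tau Ne^{-t/\tau}.$$
*In particular, the mixing time is $O(\log N)$ for fixed $\lambda$.*

*(b) For a typical code with $N>\kappa(d+q+3)$, every Tanner graph of degree $d$, and every initial error,*
$$I_t\le\tau N/t.$$
*If in addition the coset $[\varepsilon]$ has its equilibrium distribution, then $I_t\le Ke^{-t/\tau}$.*

*Proof.* The rates (10) are invariant under the addition of a codeword. So, given $X$, the law of $Z_t$ is $\nu_t$ translated by $X$. The unconditional law is $\bar\nu_t$, the average of $\nu_t$ over each coset. Put $g_t=\nu_t/\mu$. Since $\mu$ is constant on cosets,
$$I_t=\operatorname{KL}(\nu_t\,\|\,\bar\nu_t)=\operatorname{Ent}_\mu(g_t\mid[z])\le\operatorname{Ent}_\mu(g_t)=\operatorname{KL}(\nu_t\,\|\,\mu).\tag{11}$$

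In a graph of degree $d$, each rate (10) is at least $\lambda^d/2$. The natural graph has degree $\max(q,3)$. Reversibility and the inequality $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$ give, for $t>0$,
$$-\frac{\mathrm d}{\mathrm dt}\operatorname{KL}(\nu_t\,\|\,\mu)\ge\frac{\lambda^d}4\sum_v\mathbb E_\mu\big[\nabla_vg_t\,\nabla_v\ln g_t\big]\ge\lambda^d\,\mathcal D_\mu(\sqrt{g_t}).\tag{12}$$
There are at most $(m+1)N$ variables and $d(m+1)N$ checks. Hence
$$\operatorname{KL}(\nu_0\,\|\,\mu)\le\max_z\ln\frac1{\mu(z)}\le(m+1)\Big(\ln2+d\ln\frac1\lambda\Big)N.\tag{13}$$

Let $\tau_0=c\lambda^{-c-d}$, with $c$ from Theorem 3. In case (a), that theorem bounds the right side of (12) below by $\operatorname{KL}(\nu_t\|\mu)/\tau_0$. Integration and (13) give the exponential bound. Pinsker's inequality then gives the mixing time.

In case (b), Theorem 3 and (11) bound the right side of (12) below by $I_t/\tau_0$. By data processing, $I_t$ is nonincreasing. Hence
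$$tI_t\le\int_0^tI_u\,\mathrm du\le\tau_0\operatorname{KL}(\nu_0\,\|\,\mu),$$
and (13) gives the first claim.

If $[\varepsilon]$ is in equilibrium, then $Z_0$ has law $\mu$, so $\bar\nu_t=\mu$ for all $t$. Then $I_t=\operatorname{KL}(\nu_t\|\mu)$, and (12) gives $I_t\le I_0e^{-t/\tau_0}$ with $I_0\le K\ln2$. Enlarging $c$ absorbs all remaining factors. ∎

The order $\log N$ in (a) cannot be improved. Draw $Z_0$ from $\mu$, and let $X$ be the codeword with the same information bits. Then $X$ is uniform and independent of $Z_0+X$. For $i\in U$, the function $(-1)^{z_i}$ has norm one and Dirichlet form at most $2$. By Jensen's inequality for its spectral measure, its autocorrelation at time $t$ is at least $e^{-2t}$. The information bits are independent, so $I_t\ge Ke^{-4t}/2$.

**Corollary 3.** *Let $q\ge3$ and $m\ge2$, and choose the interleavers independently and uniformly. With probability tending to one, the transmitted code is an LDPC code of rate $1/q$ and linear minimum distance with the following property. For each fixed $d$ and $\lambda$ and all sufficiently large $N$, noisy bit flipping on any of its parity-check matrices of degree $d$ has $I_t/K=O(1/t)$.*

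*Proof.* Almost all of these codes have linear minimum distance [8, Theorems 2 and 3], and almost all are typical by Lemma 2. By (1), each repeated information bit is a sum of at most $2^m$ transmitted bits, and each transmitted bit occurs in at most $2^m$ such sums. Equating consecutive copies of each information bit gives a parity-check matrix of degree $2^{m+1}$. Theorem 4(b) gives the bound on $I_t$. ∎

These codes have nearly the best known distance. For $q=3$, the relative distances computed in [8] are $0.1323$ with two accumulators and $0.1731$ with three. The Gilbert–Varshamov value is $0.1740$.

## VI. Conclusions

The trapping sets enumerated in [9] cannot be removed by choosing a better sparse graph for a typical RMA code. With $O(N)$ edges the trapping distance stays bounded, and raising it above $D$ costs $\Theta(ND)$ edges in the range of Theorem 2. In every graph of bounded degree, trapping sets with bounded $b$ connect all codewords, and noisy bit flipping erases all but an arbitrarily small fraction of the data in bounded time.

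The results on arbitrary graphs allow the encoder's internal bits as hidden variables, but no others. Some such restriction is necessary, since any codeword can be used as the message of a systematic expander code. The bounds for random noise concern reversible dynamics without access to stored channel values, so they do not bound the error floor of turbo or belief propagation decoding. We leave open whether the bound $O(N/t)$ for arbitrary initial errors can be made exponential in $t$, and whether a specially designed, atypical first interleaver can escape Theorems 2 and 4(b).

## References

[1] T. Richardson, "Error floors of LDPC codes," *Proc. Allerton Conf.*, 2003.

[2] O. Milenkovic, E. Soljanin, and P. Whiting, "Asymptotic spectra of trapping sets in regular and irregular LDPC code ensembles," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] S. Abu-Surra, W. E. Ryan, and D. Divsalar, "Ensemble trapping set enumerators for protograph-based LDPC codes," *Proc. Allerton Conf.*, 2007.

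[4] A. V. Kuznetsov, "Information storage in a memory assembled from unreliable components," *Probl. Peredachi Inf.*, vol. 9, no. 3, 1973.

[5] S. K. Chilappagari and B. Vasić, "Fault tolerant memories based on expander graphs," *Proc. IEEE Inf. Theory Workshop*, 2007.

[6] Y. Hong, J. Guo, and A. Lucas, "Quantum memory at nonzero temperature in a thermodynamically trivial system," *Nature Commun.*, 2025; arXiv:2403.10599.

[7] L. Bazzi, M. Mahdian, and D. A. Spielman, "The minimum distance of turbo-like codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] J. Kliewer, K. S. Zigangirov, C. Koller, and D. J. Costello, Jr., "Coding theorems for repeat multiple accumulate codes," arXiv:0810.3422.

[9] C. Koller, A. Graell i Amat, J. Kliewer, and D. J. Costello, Jr., "Trapping set enumerators for repeat multiple accumulate code ensembles," arXiv:0905.3733.

[10] J. Kliewer, K. S. Zigangirov, and D. J. Costello, Jr., "On the minimum trapping distance of repeat accumulate accumulate codes," *Proc. Allerton Conf.*, 2008.

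[11] S. Laendner, T. Hehn, O. Milenkovic, and J. B. Huber, "The trapping redundancy of linear block codes," arXiv:cs/0701006.

[12] Y. Tsunoda and Y. Fujiwara, "Probabilistic bounds on the trapping redundancy of linear codes," arXiv:1604.00761.

[13] R. Alicki, M. Fannes, and M. Horodecki, "On thermalization in Kitaev's 2D model," *J. Phys. A*, vol. 42, 2009.

[14] S. Stengele, L. Caha, Á. Capel, and S. Warzel, "Haah's 3D cubic code thermalizes rapidly," arXiv:2609.39959.

[15] K. Temme, "Thermalization time bounds for Pauli stabilizer Hamiltonians," *Commun. Math. Phys.*, vol. 350, 2017; arXiv:1412.2858.

[16] C. Yin and A. Lucas, "Low-density parity-check codes as stable phases of quantum matter," *PRX Quantum*, vol. 6, 030329, 2025.

[17] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

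[18] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] P. E. Haxell, "A note on vertex list colouring," *Combin. Probab. Comput.*, vol. 10, 2001.
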